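# BASIS AND TRIPARTITION IDENTIFICATION FOR LINEAR COMPLEMENTARITY PROBLEMS, INDEPENDENT OF THE HANDICAP

Claude

*Autonomous unpublished manuscript*

*From one solution of a sufficient problem to all of them*

**Abstract**

Suppose that one solution of a linear complementarity problem of order $n$ with a sufficient matrix is known. Berkelaar, Jansen, Roos and Terlaky showed how to obtain from it a complementary basis and the optimal tripartition. Their basis takes $O(n^3)$ operations. Their tripartition requires solving further complementarity problems, with a bound that depends on the handicap of the matrix and can be exponential. We improve both results.

For every sufficient matrix, two linear programs turn any solution into the optimal tripartition and a maximal complementary solution. This takes polynomial time whatever the handicap, and strongly polynomial time with the recent strongly polynomial algorithms for linear programming. A complementary basis is obtained from any solution in $O(n^\omega)$ operations, the cost of matrix multiplication. That algorithm works for every matrix for which a basis can always be reached by shrinking the support, including all column sufficient and all symmetric matrices. Finally, for sufficient matrices we construct a Balinski-Tucker tableau from a maximal complementary solution in $O(n^3)$ operations, which answers a question of the same authors.

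**Key words:** Linear Complementarity Problems, Sufficient Matrices, Handicap, Tripartitions, Basis Recovery, Balinski-Tucker Tableaus, Strong Polynomiality.

## 1 Introduction

A linear complementarity problem (LCP) may have many solutions, and two kinds are of special use. A basic solution comes with a tableau from which pivoting can continue. A maximal complementary solution reveals the optimal tripartition, and with it the whole solution set. A basis identification (BI) algorithm converts a given solution into one of the first kind. A tripartition identification (TI) algorithm converts it into one of the second kind.

For linear programming (LP) these conversions go back to Megiddo [21] and to Balinski and Tucker [3]. Berkelaar, Jansen, Roos and Terlaky [5] extended them to convex quadratic programming (QP) and to LCPs with sufficient matrices. Their Theorem 4.1 finds a basis in $O(n^3)$ operations, and they observe that the method adapts to column sufficient matrices. Cunningham and Geelen [10] showed that solvable LCPs with rank-symmetric matrices also have basic solutions. In LP, fast matrix multiplication was used to find basic solutions by Beling and Megiddo [4] and by van den Brand [6], who states the bound $O(n^{2.529})$.

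Theorem 5.3 of [5] asserts a polynomial TI-algorithm. Its proof solves a sequence of sufficient LCPs by an interior point method. The resulting bound is therefore polynomial in the input length and the *handicap* together. The handicap is the least $\kappa$ for which the matrix lies in the class $\mathcal P_*(\kappa)$ of Kojima et al. [18], and it can be exponential in the input length [17]. Recent solvers depend on the handicap after optimal scaling [11] or on its square root [20], but their bounds are still exponential in the worst case. The rounding procedure of Illés, Peng, Roos and Terlaky [16] yields a maximal complementary solution only after a handicap-dependent number of interior point iterations. We know of no earlier TI-algorithm that is polynomial for all sufficient matrices.

We prove the following results. In each of them a solution is part of the input; we do not solve the LCP itself.

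- **Tripartitions.** For sufficient matrices, TI reduces to two linear programs (Theorems 5.2 and 5.3). It is therefore polynomial in the input length alone. It becomes strongly polynomial with the strongly polynomial LP algorithm found by OpenAI in 2026 and improved in the preprint [19]. No other result here depends on that work.
- **Bases.** BI takes $O(n^\omega)$ operations for a class of matrices that we call *extensible* (Theorem 4.1). The class properly contains the column sufficient and rank-symmetric matrices, so it also covers Karush-Kuhn-Tucker points of nonconvex QPs. It is the largest class possible for algorithms that, like those of [5, 21], never enlarge the support (Theorem 4.2).
- **Balinski-Tucker tableaus.** For sufficient matrices, such a tableau is obtained from a maximal complementary solution in $O(n^3)$ operations (Theorem 5.1). Zhang [24] proved strong polynomiality of this step for LP. The extension to QP and sufficient LCPs is the open question in Section 6 of [5].

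The proofs rest on two facts.

1. Every column basis of a column sufficient matrix indexes a nonsingular principal submatrix. Hence the principal pivots of [5] can be replaced by one rank computation.
2. For a sufficient matrix, the complementary vectors of the homogeneous system and of its dual have the same sign patterns.

The second fact sharpens the link between the two systems that underlies the theorem of Adler, Cottle and Verma [1] that sufficient matrices belong to Eaves' class L. We combine it with an observation of Illés, Nagy and Terlaky [15]: for a row sufficient matrix, nonnegative dual vectors are automatically complementary.

We write $[n]=\{1,\dots,n\}$. The identity matrix is $E$, its columns are $e_i$, and $x\circ s$ is the componentwise product. Calligraphic letters denote sets. An *operation* is an arithmetic operation or a comparison. An algorithm is *strongly polynomial* if it uses a number of operations polynomial in $n$ and, on rational input, generates only numbers of polynomial length. We fix $\omega\in(2,3]$ such that a recursive bilinear algorithm with rational coefficients multiplies $n\times n$ matrices in $O(n^\omega)$ operations. For instance, $\omega=2.372$ is admissible [2].

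Section 2 introduces the matrix classes, and Section 3 proves the structural lemmas. Bases are treated in Section 4, tableaus and tripartitions in Section 5. Section 6 lists what remains open.

## 2 Principal Pivot Transform and some Matrix Classes

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, a *solution* of LCP$(q,M)$ is a vector $z=(x,s)$ with

$$-Mx+s=q,\qquad x\ge0,\quad s\ge0,\qquad x\circ s=0. \tag{1}$$

Any vector $(x,s)$ with $x\circ s=0$ is called *complementary*, whatever its signs. We use the subspaces

$$\mathcal W=\{(x,s): s=Mx\},\qquad \mathcal W^*=\{(u,v): v=-M^Tu\}.$$

They are related by

$$(u,v)\in\mathcal W^*\iff u^Ts+v^Tx=0\ \text{ for all }(x,s)\in\mathcal W. \tag{2}$$

**Definition 2.1** *The matrix $M$ is* column sufficient *if every $(x,s)\in\mathcal W$ with $x\circ s\le0$ is complementary. It is* row sufficient *if $M^T$ is column sufficient, that is, if every $(u,v)\in\mathcal W^*$ with $u\circ v\ge0$ is complementary. It is* sufficient *if both hold.*

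The following facts are standard [9]. All three properties pass to principal submatrices and are preserved by positive row scaling. Positive semidefinite matrices and P-matrices are sufficient. Column sufficient matrices have nonnegative principal minors. We also need the known sign property.

**Proposition 2.1** [5, Proposition 2.2] *Let $m_{jj}=0$. If $M$ is column sufficient and $m_{ij}\ne0$, then $m_{ij}m_{ji}<0$. If $M$ is sufficient, then $\operatorname{sign}m_{ij}=-\operatorname{sign}m_{ji}$ for all $i$.*

A *column basis* of a matrix is the index set of a maximal independent set of its columns. The empty matrix counts as nonsingular.

**Definition 2.2** *The matrix $M$ is* extensible *if $M_{\mathcal{II}}$ is nonsingular whenever $\mathcal I$ is a column basis of a principal submatrix $M_{\mathcal{KK}}$.*

Recall that $M$ is *rank-symmetric* if $\operatorname{rank}M_{\mathcal{IJ}}=\operatorname{rank}M_{\mathcal{JI}}$ for all $\mathcal I,\mathcal J$. Symmetric and skew-symmetric matrices have this property. So do the bisymmetric matrices of QP, convex or not, because negating some rows makes them symmetric.

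**Proposition 2.2** *Column sufficient matrices and rank-symmetric matrices are extensible.*

**Proof:** Both classes are closed under taking principal submatrices, so we may assume that $\mathcal I$ is a column basis of $M$ itself.

Let $M$ be column sufficient and suppose that $M_{\mathcal{II}}$ is singular. Then some $x\ne0$ supported in $\mathcal I$ has $s_{\mathcal I}=0$, where $s=Mx$. The columns in $\mathcal I$ are independent, so $s_j\neq0$ for some $j\notin\mathcal I$. Column $j$ depends on them, so there is an $h$ supported in $\mathcal I\cup\{j\}$ with $Mh=0$ and $h_j=1$. For $x'=x-s_jh$ we get

$$x'\circ Mx'=x'\circ s=-s_j^2e_j,$$

which contradicts column sufficiency.

If $M$ is rank-symmetric, then $M_{\mathcal I,[n]}$ has rank $|\mathcal I|$. All its columns are combinations of the columns of $M_{\mathcal{II}}$, so $M_{\mathcal{II}}$ is nonsingular. □

Matrices without a zero principal minor are trivially extensible. The extensible matrix $\begin{bmatrix}0&1\\0&-1\end{bmatrix}$ belongs to none of these three classes.

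**The principal pivot transform**

Let $M_{\mathcal{II}}$ be nonsingular. Solve the equations in (1) for $x_{\mathcal I}$ and $s_{[n]\setminus\mathcal I}$, and exchange the names of $x_i$ and $s_i$ for $i\in\mathcal I$. The result is an equivalent LCP, the *principal pivot transform*.

Its subspace $\mathcal W$ is the old one with these coordinates exchanged. The bilinear form in (2) is unchanged if $u_i$ and $v_i$ are exchanged as well. Hence the new $\mathcal W^*$ arises from the old one by the same exchange. In particular, the properties in Definition 2.1 are invariant.

## 3 Tripartitions, Bases and Orthogonality

### 3.1 Maximal Complementary Solutions and Complementary Bases

Let $\mathcal B$ be the set of indices $i$ such that $x_i>0$ in some solution. Let $\mathcal N$ be the corresponding set for $s$, and put $\mathcal T=[n]\setminus(\mathcal B\cup\mathcal N)$.

Two solutions $(x,s)$ and $(x',s')$ differ by an element of $\mathcal W$, and

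$$(x-x')\circ(s-s')=-x\circ s'-x'\circ s\le0.$$

For column sufficient $M$ this gives the familiar relation

$$x\circ s'=x'\circ s=0. \tag{3}$$

Then $\mathcal B\cap\mathcal N=\emptyset$, and $(\mathcal B,\mathcal N,\mathcal T)$ is the *optimal tripartition*. The solution set is the polyhedron

$$\{(x,s)\ge0:\ s=q+Mx,\ \ x_{\mathcal N\cup\mathcal T}=0,\ \ s_{\mathcal B\cup\mathcal T}=0\}. \tag{4}$$

If it is nonempty, averaging gives a solution with $x_{\mathcal B}>0$ and $s_{\mathcal N}>0$. Such a solution is *maximal complementary*.

Each of the $2n$ variables has a column in $\bar M=[-M,E]$. For a set $\mathcal V$ of variables, $\bar M_{\mathcal V}$ consists of their columns. We call $\mathcal V$ *independent* if these columns are independent, and *complementary* if it contains no pair $x_i,s_i$. The *support* of $z$ is its set of nonzero variables.

A *complementary basis* is an independent complementary set of $n$ variables. Equivalently, it is a set $\{x_{\mathcal I},s_{[n]\setminus\mathcal I}\}$ with $M_{\mathcal{II}}$ nonsingular. It is *feasible* if its basic solution is nonnegative.

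**Lemma 3.1** *Let $\mathcal J\subseteq\mathcal K\subseteq[n]$. The set $\{x_{\mathcal J},s_{[n]\setminus\mathcal K}\}$ is independent if and only if the columns of $M_{\mathcal{KJ}}$ are independent. If $M$ is extensible, every independent complementary set lies in a complementary basis.*

**Proof:** The columns of $s_{[n]\setminus\mathcal K}$ are the unit vectors of the rows outside $\mathcal K$, which gives the first statement. Every complementary set has the displayed form. If it is independent, extend $\mathcal J$ to a column basis $\mathcal I$ of $M_{\mathcal{KK}}$. Then $M_{\mathcal{II}}$ is nonsingular, and $\{x_{\mathcal I},s_{[n]\setminus\mathcal I}\}$ contains the given set. □

### 3.2 Sign Patterns and Orthogonality

**Lemma 3.2** *Let $M$ be sufficient. A sign pattern is attained by a complementary vector of $\mathcal W$ if and only if it is attained by a complementary vector of $\mathcal W^*$.*

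**Proof:** Let $z\in\mathcal W$ be complementary and nonzero. Suppose first that its support $\mathcal V$ is minimal among the nonzero vectors of $\mathcal W$. Choose a variable $p\in\mathcal V$. Then $\mathcal V\setminus\{p\}$ is independent and complementary. By Proposition 2.2 and Lemma 3.1 it lies in a complementary basis. This basis omits $p$, because $\mathcal V$ is dependent.

A principal pivot transform permutes the coordinates of $\mathcal W$ and $\mathcal W^*$ in the same way. We may therefore assume that the basis is $\{s_1,\dots,s_n\}$ and that $p=x_j$. Then $z=\lambda(e_j,Me_j)$ with $\lambda\ne0$, and complementarity gives $m_{jj}=0$. By Proposition 2.1, the vector $\lambda(e_j,-M^Te_j)\in\mathcal W^*$ has the sign pattern of $z$.

In general, $z$ is a sum of vectors of $\mathcal W$ of minimal support whose nonzero entries agree in sign with those of $z$ [22]. These summands are complementary. Replace each by a vector of $\mathcal W^*$ with the same signs. No cancellation occurs, so the new sum has the sign pattern of $z$ and is complementary.

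Conversely, let $(u,v)\in\mathcal W^*$ be complementary. Apply the first part to the sufficient matrix $M^T$ and the vector $(u,M^Tu)=(u,-v)$. It gives an $x$ such that $(x,-Mx)$ has the signs of $(u,-v)$. Thus $(x,Mx)\in\mathcal W$ has the signs of $(u,v)$. □

For a solution $z^0=(x^0,s^0)$ put

$$\mathcal B_0=\{i:x^0_i>0\},\qquad\mathcal N_0=\{i:s_i^0>0\},\qquad\mathcal Z=[n]\setminus(\mathcal B_0\cup\mathcal N_0),$$

and define the polyhedral cones

$$\mathcal Q=\{(a,b)\in\mathbb R^{2n}: a_{\mathcal N_0}=0,\ b_{\mathcal B_0}=0,\ a_{\mathcal Z}\ge0,\ b_{\mathcal Z}\ge0\},\qquad \mathcal C=\mathcal W\cap\mathcal Q,\qquad\mathcal D=\mathcal W^*\cap\mathcal Q. \tag{5}$$

Membership in $\mathcal Q$ depends only on the sign pattern. The next lemma is Farkas' lemma in this notation, and holds for any $M$.

**Lemma 3.3** *Let $i\in\mathcal Z$. Then $s_i=0$ for all $(x,s)\in\mathcal C$ if and only if some $(u,v)\in\mathcal D$ has $u_i>0$. The same holds with $x_i,v_i$ in place of $s_i,u_i$.*

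**Proof:** For $(x,s)\in\mathcal C$ and $(u,v)\in\mathcal D$, relation (2) reads

$$\sum_{k\in\mathcal Z}(u_ks_k+v_kx_k)=0.$$

All terms are nonnegative, so $u_i>0$ forces $s_i=0$.

Conversely, let $s_i$ vanish on $\mathcal C$. By Farkas' lemma, the form $-s_i$ agrees on $\mathcal W$ with a combination of the forms $x_{\mathcal N_0},s_{\mathcal B_0},x_{\mathcal Z},s_{\mathcal Z}$ in which the last two groups have nonnegative coefficients. Adding $s_i$ to this combination gives a form $u^Ts+v^Tx$ that vanishes on $\mathcal W$, with $(u,v)\in\mathcal Q$ and $u_i\ge1$. By (2), $(u,v)\in\mathcal D$. The argument for $x_i$ is the same. □

## 4 The BI-Algorithm

### 4.1 Description

The algorithm first makes the support independent and then completes it to a complementary basis. The first phase is the recursive elimination of Bunch and Hopcroft [7], with the pivot row chosen by a ratio test. Below, $G_{\mathcal R}$ denotes the rows of $G$ indexed by $\mathcal R$.

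**Procedure** REDUCE$(G,y)$, where $G$ has $r\ge1$ independent columns and $y\ge0$.

1. **If** $r=1$, choose $g=\pm G$ with a positive entry. Let $p$ minimize $y_i/g_i$ over all $i$ with $g_i>0$. **Return** $(y-(y_p/g_p)g,\ \{p\})$.
2. Split $G=[G',G'']$, where $G'$ has $\lceil r/2\rceil$ columns. Let $(y',\mathcal R')=$ REDUCE$(G',y)$.
3. Put $H=G''-G'(G'_{\mathcal R'})^{-1}G''_{\mathcal R'}$. Let $(y'',\mathcal R'')=$ REDUCE$(H,y')$.
4. **Return** $(y'',\ \mathcal R'\cup\mathcal R'')$.

**Algorithm 4.1** BASIS IDENTIFICATION

The input is a solution $z$ of LCP$(q,M)$, with support $\mathcal V$.

*Phase I: Making the support independent.* If $\mathcal V$ is independent, put $\hat z=z$. Otherwise let the columns of $G$ be a basis of the null space of $\bar M_{\mathcal V}$. Let $\hat z$ be the vector returned by REDUCE$(G,z_{\mathcal V})$, extended by zeros.

*Phase II: Completing the basis.* Write $\hat z=(\hat x,\hat s)$, and put $\mathcal J=\{i:\hat x_i>0\}$ and $\mathcal K=\{i:\hat s_i=0\}$. Extend $\mathcal J$ to a column basis $\mathcal I$ of $M_{\mathcal{KK}}$. **If** $M_{\mathcal{II}}$ is nonsingular, output the basis $\{x_{\mathcal I},s_{[n]\setminus\mathcal I}\}$. **Else** output the pair $(\mathcal K,\mathcal I)$.

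### 4.2 Correctness, Complexity and Range of the BI-algorithm

For a matrix with at most $n$ rows and columns, the following can be computed in $O(n^\omega)$ operations [7, 14]: the lexicographically first column basis, a basis of the null space, and the inverse if it exists. These routines are block forms of Gaussian elimination. On rational input their numbers have polynomial length.

**Lemma 4.1** *REDUCE$(G,y)$ returns a vector $\hat y\ge0$ and a set $\mathcal R$ of $r$ rows such that $\hat y-y$ lies in the range of $G$, $\hat y_{\mathcal R}=0$, and $G_{\mathcal R}$ is nonsingular. If $G$ has at most $n$ rows, the procedure takes $O(nr^{\omega-1})$ operations and is strongly polynomial.*

**Proof:** The first statement is clear for $r=1$, and we proceed by induction. The matrix $[G',H]$ arises from $G$ by invertible column operations, so $H$ has independent columns. Also $H_{\mathcal R'}=0$. Therefore the second call preserves the zeros in $\mathcal R'$. Since $H_{\mathcal R''}$ is nonsingular, $\mathcal R''$ is disjoint from $\mathcal R'$. The rows $\mathcal R'\cup\mathcal R''$ of $[G',H]$ form a block triangular matrix with nonsingular diagonal blocks. Hence the same rows of $G$ form a nonsingular matrix.

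Step 3 needs one inversion and $O(n/r)$ products of order at most $r$. The cost thus satisfies

$$t(1)=O(n),\qquad t(r)\le t(\lceil r/2\rceil)+t(\lfloor r/2\rfloor)+O(nr^{\omega-1}).$$

As $\omega>2$, this gives $t(r)=O(nr^{\omega-1})$.

To bound the numbers, consider the start of any call. Let $F$ consist of the original columns processed so far, and let $\mathcal R$ be the rows chosen so far. By the triangular structure above, $F_{\mathcal R}$ is nonsingular. Each column passed to the call, and the current vector, differs from its original $g$ by an element of the range of $F$ and vanishes on $\mathcal R$. It therefore equals $g-FF_{\mathcal R}^{-1}g_{\mathcal R}$. Its entries are ratios of minors of the original $[G,y]$ and have polynomial length. □

**Theorem 4.1** *Let $z$ be a solution of LCP$(q,M)$, where $M$ is any real matrix. Algorithm 4.1 is strongly polynomial and takes $O(n^\omega)$ operations. It returns either a feasible complementary basis whose basic solution has its support in that of $z$, or a pair $(\mathcal K,\mathcal I)$ showing that $M$ is not extensible. In particular, it returns a basis whenever $M$ is column sufficient or rank-symmetric.*

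**Proof:** By Lemma 4.1, $\hat z\ge0$ and $\bar M\hat z=q$. The support of $\hat z$ lies in $\mathcal V$, so $\hat z$ is a solution.

This support is independent. Indeed, if REDUCE was called, a dependence would be a vector $G\lambda$ vanishing on $\mathcal R$, which forces $\lambda=0$. We have $\mathcal J\subseteq\mathcal K$, so the columns of $M_{\mathcal{KJ}}$ are independent by Lemma 3.1. We obtain $\mathcal I$ by listing the columns in $\mathcal J$ first and taking the lexicographically first column basis of $M_{\mathcal{KK}}$.

If $M_{\mathcal{II}}$ is singular, Definition 2.2 is violated. Otherwise the output is a complementary basis containing the support of $\hat z$, so $\hat z$ is its basic solution.

Since $|\mathcal V|\le n$, the work consists of at most one call of REDUCE and a constant number of the routines above, each taking $O(n^\omega)$ operations. The last statement follows from Proposition 2.2. □

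The class of matrices in Theorem 4.1 cannot be enlarged.

**Theorem 4.2** *The following are equivalent.*

1. *$M$ is extensible.*
2. *For every $q$ and every solution $z$ of LCP$(q,M)$, there is a feasible complementary basis whose basic solution has its support in that of $z$.*

**Proof:** Theorem 4.1 shows that 1 implies 2. Assume 2, and let $\mathcal I$ be a column basis of $M_{\mathcal{KK}}$. Let $z$ equal $1$ on $\{x_{\mathcal I},s_{[n]\setminus\mathcal K}\}$ and $0$ elsewhere, and put $q=\bar Mz$. Then $z$ is a solution, and its support is independent by Lemma 3.1. The basic solution provided by 2 must therefore be $z$ itself.

Its basis $\{x_{\mathcal I'},s_{[n]\setminus\mathcal I'}\}$ contains the support of $z$, so $\mathcal I\subseteq\mathcal I'\subseteq\mathcal K$. Since $M_{\mathcal I'\mathcal I'}$ is nonsingular, the columns $\mathcal I'$ of $M_{\mathcal{KK}}$ are independent. Hence $\mathcal I'=\mathcal I$, and $M_{\mathcal{II}}$ is nonsingular. □

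**Remark 4.1** *Take $M=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}$ with $A$ square, and let $x=(1,\dots,1)^T$, $s=0$, $q=-Mx$. A basis as in Theorem 4.1 equals $\{x_1,\dots,x_n\}$ exactly when $A$ is nonsingular. Any faster algorithm for this task would thus give an equally fast singularity test.*

## 5 The TI-Algorithm

In [5] a Balinski-Tucker tableau is built first, by solving LCPs, and the tripartition is read from it. We reverse this order. Section 5.1 obtains the tableau from a maximal complementary solution, and Section 5.2 finds such a solution directly.

### 5.1 Balinski-Tucker Tableaus from Maximal Complementary Solutions

The following definition spells out the staircase shape described in [5, Definition 5.2].

**Definition 5.1** *Consider a feasible complementary basis, with the variables renamed so that its tableau reads $s=q+Mx$, $q\ge0$. This is a* Balinski-Tucker tableau *if $\{i:q_i=0\}$ can be partitioned into*

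$$\{j_1\},\ \mathcal S_1,\ \dots,\ \{j_r\},\ \mathcal S_r,\ \mathcal T,$$

*where the $\mathcal S_k$ may be empty, such that for each $k$:*

- *$m_{ij_k}>0>m_{j_ki}$ for all $i\in\mathcal S_k$;*
- *$m_{ij_k}=m_{j_ki}=0$ for all $i\in\{j_1,\dots,j_r\}\cup\mathcal S_{k+1}\cup\dots\cup\mathcal S_r\cup\mathcal T$.*

The tableaus in Section 5 of [5] display $-M$. The sets $\{j_k\}\cup\mathcal S_k$ with $\mathcal S_k\neq\emptyset$ give the blocks called $\bar T_1$ there. The other $j_k$ can be moved just before $\mathcal T$, where they form the zero block.

We write $a\succ0$ if $a\neq0$ and its first nonzero entry is positive, and $a\succeq0$ if $a\succ0$ or $a=0$. The next proof uses the lexicographic ratio test of the simplex method.

**Theorem 5.1** *Let $M$ be sufficient. From a maximal complementary solution of LCP$(q,M)$, a Balinski-Tucker tableau can be constructed by a strongly polynomial algorithm in $O(n^3)$ operations.*

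**Proof:** Let $\mathcal V$ be the support of the given solution, and let $g^0>0$ be the restriction of the solution to $\mathcal V$. Compute a basis $g^1,\dots,g^r$ of the null space of $\bar M_{\mathcal V}$, and put $G=[g^0,g^1,\dots,g^r]$. We perform stages $k=r,r-1,\dots,1$, maintaining these properties:

(a) $\bar M_{\mathcal V}g^0=q$, and $g^1,\dots,g^r$ is a basis of the null space of $\bar M_{\mathcal V}$.

(b) Every row of $G$ is $\succ0$.

(c) For each completed stage $l$, some row $p_l$ has its first nonzero entry in column $l$.

They hold at the start.

*Stage $k$.* If $g^k$ has no positive entry, negate it. By (b), no row then has its first nonzero entry in column $k$, so (b) is preserved. Write $a_i=(g_i^0,\dots,g_i^{k-1})$. Among the rows with $g_i^k>0$, choose $p=p_k$ so that $a_p/g_p^k$ is lexicographically least. For each $l<k$, replace $g^l$ by $g^l-(g_p^l/g_p^k)g^k$. This preserves (a) and changes $a_i$ into

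$$a_i'=a_i-(g_i^k/g_p^k)\,a_p.$$

If $g_i^k>0$, then $a_i'\succeq0$ by the choice of $p$, and the next entry of the row is positive. If $g_i^k=0$, the row is unchanged. If $g_i^k<0$, then $a_i\succ0$ and $a_p\succeq0$ by (b), so $a_i'\succ0$. Thus (b) is preserved. The rows $p_l$ with $l>k$ are unchanged, and $a_p'=0$, so (c) holds.

*Normalization.* After the last stage, the rows $p_1,\dots,p_r$ of $G$ form a matrix $[0,U]$, where $U$ is upper triangular with positive diagonal. Multiply $[g^1,\dots,g^r]$ on the right by $U^{-1}$. This changes neither the position nor the sign of the first nonzero entry of any row. Now the rows $p_1,\dots,p_r$ form $[0,E]$.

*The basis.* The set $\mathcal V'=\mathcal V\setminus\{p_1,\dots,p_r\}$ is independent, because a null vector vanishing at every $p_k$ is zero. Extend it to a complementary basis by Lemma 3.1. The vector $g^k$ shows that the column of $p_k$ depends on those of $\mathcal V'$, so $p_k$ is nonbasic. Rename the variables so that the basis is $\{s_1,\dots,s_n\}$, and write $p_k=x_{j_k}$. Extend each $g^k$ by zeros outside $\mathcal V$. Comparing nonbasic coordinates, we find in the new tableau

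$$g^0=(0,q),\qquad g^k=(e_{j_k},Me_{j_k})\quad(k=1,\dots,r).$$

Consider the row $\rho_i=(q_i,m_{ij_1},\dots,m_{ij_r})$. If $i\in\mathcal T\cup\{j_1,\dots,j_r\}$, then $s_i\notin\mathcal V$, so $\rho_i=0$. For every other $i$, maximal complementarity gives $s_i\in\mathcal V$, so $\rho_i\succ0$. In particular $q\ge0$.

Let $\mathcal S_k$ consist of the $i$ for which $m_{ij_k}$ is the first nonzero entry of $\rho_i$. This yields the partition in Definition 5.1 and the conditions on the columns $j_k$. Since $m_{j_kj_k}=0$, Proposition 2.1 gives the conditions on the rows.

*Complexity.* There are at most $n$ stages of $O(n^2)$ operations each, and the remaining linear algebra takes $O(n^3)$. Up to signs, the stages are Gaussian elimination on the columns of $G$. Hence all numbers have polynomial length [23, Section 3.3]. □

### 5.2 Tripartition Identification by Linear Programming

The cone $\mathcal C$ in (5) carries no complementarity condition on $\mathcal Z$. Nevertheless it determines the tripartition.

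**Theorem 5.2** *Let $M$ be sufficient and let $z^0$ be any solution of LCP$(q,M)$. For every $i\in\mathcal Z$,*

$$i\in\mathcal B\iff s_i=0\ \text{ for all }(x,s)\in\mathcal C,\qquad i\in\mathcal N\iff x_i=0\ \text{ for all }(x,s)\in\mathcal C. \tag{6}$$

**Proof:** We show that the following statements are equivalent.

1. $i\in\mathcal B$.
2. Some complementary $(x,s)\in\mathcal C$ has $x_i>0$.
3. Some complementary $(u,v)\in\mathcal D$ has $u_i>0$.
4. Some $(u,v)\in\mathcal D$ has $u_i>0$.
5. $s_i=0$ for all $(x,s)\in\mathcal C$.

Let $z=(x,s)$ be a solution with $x_i>0$. By (3), $x_{\mathcal N_0}=0$ and $s_{\mathcal B_0}=0$. On the pairs in $\mathcal Z$, the difference $z-z^0$ agrees with $z$. It is therefore a vector as in 2.

Conversely, let $d$ be a vector as in 2. For small $\theta>0$, the point $z^0+\theta d$ satisfies the equations and is positive on the support of $z^0$. The complements of these variables remain zero. On the pairs in $\mathcal Z$ the point equals $\theta d$, which is nonnegative and complementary there. So it is a solution with $x_i>0$, and 1 and 2 are equivalent.

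Statements 2 and 3 are equivalent by Lemma 3.2, since membership in $\mathcal Q$ depends only on signs. Every $(u,v)\in\mathcal D$ has $u\circ v\ge0$ and is thus complementary by row sufficiency. So 3 and 4 are equivalent. Finally, 4 and 5 are equivalent by Lemma 3.3.

The proof for $\mathcal N$ is the same, with the two variables of pair $i$ exchanged. □

The coordinates that vanish on a cone can be found by one linear program, a device of Freund, Roundy and Todd [12]. For a polyhedral cone $\mathcal C'\subseteq\mathcal C$, let LP$(\mathcal C')$ be

$$\max\Big\{\sum_{i\in\mathcal Z}(\xi_i+\sigma_i):\ (x,s)\in\mathcal C',\ \ 0\le\xi_i\le x_i,\ \ 0\le\sigma_i\le s_i,\ \ \xi_i\le1,\ \ \sigma_i\le1\ \ (i\in\mathcal Z)\Big\}.$$

By adding and scaling vectors of $\mathcal C'$, all coordinates in $\mathcal Z$ that are not identically zero can be made at least $1$ simultaneously. Hence every optimal solution has $\xi_i=0$ if $x_i$ vanishes on $\mathcal C'$, and $\xi_i=1$ otherwise. The same holds for $\sigma_i$ and $s_i$.

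**Algorithm 5.1** TRIPARTITION IDENTIFICATION

The input is a solution $z^0$ of LCP$(q,M)$.

1. Solve LP$(\mathcal C)$. Put $\mathcal B=\mathcal B_0\cup\{i\in\mathcal Z:\sigma_i=0\}$ and $\mathcal N=\mathcal N_0\cup\{i\in\mathcal Z:\xi_i=0\}$. Let $\mathcal T$ contain the other indices.
2. Put $\mathcal C'=\{(x,s)\in\mathcal C: x_{\mathcal N\cup\mathcal T}=0,\ s_{\mathcal B\cup\mathcal T}=0\}$. Let $d$ be the $(x,s)$-part of an optimal solution of LP$(\mathcal C')$.
3. Put $\theta=\frac12\min\{z_p^0/|d_p|: d_p<0\}$, or $\theta=1$ if $d\ge0$. Output $(\mathcal B,\mathcal N,\mathcal T)$ and $z^0+\theta d$.

**Theorem 5.3** *Let $M$ be sufficient. From any solution of LCP$(q,M)$, Algorithm 5.1 finds the optimal tripartition and a maximal complementary solution. It uses $O(n^2)$ operations and two linear programs. These have $O(n)$ variables and constraints, and their data are, up to sign, $0$, $1$ and entries of $M$.*

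**Proof:** Step 1 is correct by Theorem 5.2. Let $z^*$ be a maximal complementary solution. Then $z^*-z^0\in\mathcal C'$, and this vector is positive at $x_i$ for $i\in\mathcal B\cap\mathcal Z$ and at $s_i$ for $i\in\mathcal N\cap\mathcal Z$. Hence $d$ is positive at the same variables.

Negative entries of $d$ occur only in the support of $z^0$, and the choice of $\theta$ keeps these variables positive. So $z^0+\theta d$ lies in (4) and has $x_{\mathcal B}>0$, $s_{\mathcal N}>0$. The statements on size follow from (5). □

Rational linear programs are solvable in polynomial time [23]. Moreover, Theorem 1 of [19] states that a linear program with $m$ inequalities and $k$ variables can be solved deterministically in $O(km^2+m^{50})$ operations, with numbers of polynomial length on rational input. Combining these results with Theorems 5.1 and 5.3 gives the following.

**Corollary 5.1** *Given a rational LCP with a sufficient matrix and a rational solution, one can compute the optimal tripartition, the solution set (4), a maximal complementary solution and a Balinski-Tucker tableau in time polynomial in the input length. With the algorithm of [19], the computation is strongly polynomial.*

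**Remark 5.1** *Linear programming cannot be avoided here. For $\min\{c^Ty: Ay\ge b,\ y\ge0\}$, take $q=0$ and the skew-symmetric matrix of Goldman and Tucker [13],*

$$M=\begin{bmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{bmatrix}.$$

*The solution $z^0=0$ is known. A maximal complementary solution, with $x=(w,y,\tau)$, has $\tau>0$ exactly when the linear program has an optimum, and then $y/\tau$ is optimal. Thus TI for sufficient matrices and LP are equivalent under strongly polynomial reductions.*

### 5.3 The Role of Sufficiency

Among the column sufficient matrices, criterion (6) characterizes the sufficient ones.

**Proposition 5.1** *If $M$ is column sufficient but not sufficient, then (6) fails for some $q$ and some solution $z^0$.*

**Proof:** Cottle and Guu [8] proved that a matrix is sufficient if and only if all $2\times2$ principal submatrices of all its principal pivot transforms are sufficient. Criterion (6) is invariant under these transforms. We may therefore assume that the leading $2\times2$ submatrix $A$ of $M$ is column sufficient but not sufficient.

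Suppose both diagonal entries of $A$ are positive. If $\det A>0$, then $A$ is a P-matrix. If $\det A=0$, a positive row scaling makes $A$ symmetric positive semidefinite. Both cases are excluded, so we may assume $a_{11}=0$.

If $a_{21}\ne0$, then $a_{12}a_{21}<0$ by Proposition 2.1, and a positive row scaling again makes $A$ positive semidefinite. Hence $a_{21}=0$. Since $A$ is not a nonnegative diagonal matrix, $a_{12}\ne0$. Proposition 2.1 now forces $a_{22}>0$.

Take $q=(0,0,1,\dots,1)^T$ and $z^0=(0,q)$, so that $\mathcal Z=\{1,2\}$. On $\mathcal C$, and by (3) on every solution, we have $s_1=a_{12}x_2$ and $s_2=a_{22}x_2$. Thus $2\notin\mathcal B$. The direction $(e_1,Me_1)$ shows that $1\in\mathcal B$.

If $a_{12}>0$, then $(e_2,Me_2)\in\mathcal C$ has $s_1>0$, and (6) fails for $i=1$. If $a_{12}<0$, then $s_2$ vanishes on $\mathcal C$, and (6) fails for $i=2$. □

With row sufficiency alone, both identification problems are at least as hard as the P-matrix LCP.

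**Proposition 5.2** *Suppose that, for row sufficient matrices, a polynomial algorithm converts any solution into a feasible complementary basis, or into a maximal complementary solution, whenever one exists. Then LCPs with P-matrices are solvable in polynomial time.*

**Proof:** Let $A$ be a P-matrix, and let $\hat x$ be the $x$-part of the unique solution of LCP$(b,A)$. For a vector $c$ put

$$M=\begin{bmatrix}0&0\\c&A\end{bmatrix},$$

and give the new row and column the index $0$. If $u=(u_0,u')$ satisfies $u\circ M^Tu\le0$, then $u'\circ A^Tu'\le0$. As $A^T$ is a P-matrix, this gives $u'=0$ and $M^Tu=0$. So $M$ is row sufficient.

For $c=-b$ and $q=(0,b)$, a solution is $x=(1,0)$, $s=0$. Row $0$ of $M$ is zero, so $x_0$ lies in no complementary basis. Every feasible complementary basis therefore yields $\hat x$. One exists because all principal submatrices of $A$ are nonsingular.

For $c=b$ and $q=0$, a solution is $z=0$. The $x$-parts of the solutions are the nonnegative multiples of $(1,\hat x)$. A maximal complementary solution thus exists and yields $\hat x$. □

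## 6 Summary and Open Questions

Once a single solution of a sufficient LCP is known, the handicap plays no further role in identification. A complementary basis costs $O(n^\omega)$ operations. The optimal tripartition and a maximal complementary solution cost two linear programs, and a Balinski-Tucker tableau costs $O(n^3)$ further operations. The basis result holds for all extensible matrices, and for no others if the support may only shrink.

Two questions remain. First, the optimal tripartition is defined for every solvable column sufficient LCP, but Proposition 5.1 shows that our criterion stops at the sufficient matrices. We do not know whether TI is polynomial on the larger class. Second, all algorithms here assume an exact solution and exact arithmetic. Numerically stable versions that accept approximate solutions would be needed in practice.
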